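\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ml}{\textsf{ML}}
\newcommand{\fcfm}{\textsf{FCFM}}

\title{Online Stochastic Matchings:\\ The Price of Greediness on Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items of $n$ classes arrive at random and leave in groups prescribed by a hypergraph. A policy is \emph{greedy} if it forms a group whenever it can. On graphs, a well-chosen greedy policy is stable whenever any policy is. Mathieu (2026) showed that this fails on hypergraphs. We determine how large the failure can be.

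If the hyperedges have size at most $k\ge2$, then, at all arrival rates, match-the-longest and first-come-first-matched clear in the long run at least $2/k$ times as many items as the best policy. No greedy policy has a better guarantee. For every $k\ge3$ and infinitely many $n$, we construct a $k$-uniform hypergraph, stabilizable at equal rates, on which every greedy policy, even a clairvoyant one, matches a fraction at most $2/k+5k^2/n$ of the items. For fixed $k$, the order $1/n$ of the correction is optimal among stabilizable $k$-uniform problems. For an arbitrary greedy policy on a $k$-uniform hypergraph, with repeated classes allowed in a hyperedge, the exact guarantee is $2/(k+1)$.

The failure can also cover the whole stability region. We give a hypergraph with ten classes and hyperedges of sizes two and five, none contained in another, that is stabilizable on a nonempty open cone of rates, but on which no greedy policy is stable at any rates.
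\end{abstract}

\section{Introduction}\label{sec:intro}

A matching system receives a random stream of items, sorts them by class, and releases them in admissible groups, the hyperedges of a hypergraph. In an organ exchange, for example, the items are patient--donor pairs and the groups are short cycles of donations. The simplest way to run such a system is \emph{greedy}: a group leaves as soon as one is complete.

When all groups are pairs, this costs nothing in stability. Match-the-longest (\ml{})~\cite{MM16} and first-come-first-matched (\fcfm{})~\cite{MBM21} are greedy, and each is stable whenever some policy is. Larger groups behave differently. Mathieu~\cite{Mat26} characterized the problems that some policy can stabilize. He also found a seven-class hypergraph, the \emph{candy}, on which all greedy policies are unstable for an open set of stabilizable rates.

On the candy, the proven damage is small. Along the family of rates studied in~\cite[\S4.1]{Mat26}, the share of items shown to remain unmatched is below $3\%$, and the instability is established on only a part of the stability region. This raises two questions. \emph{What fraction of the items can be lost by insisting on a greedy policy? And what part of the stability region?} We answer both.

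\paragraph*{Contributions.}
\begin{itemize}
\item \emph{The exact price of greediness} (Theorem~\ref{thm:main}). For hyperedges of size at most $k\ge2$, the best guarantee that a greedy policy can offer is a fraction $2/k$ of the optimal throughput.
\begin{itemize}
\item \ml{} and \fcfm{} both achieve it, on every such hypergraph and at all rates.
\item For $k\ge3$, we introduce the \emph{ballrooms}, stabilizable $k$-uniform problems on which no greedy policy matches more than a fraction $2/k+O(1/n)$ of the items. Groups of three can thus cost almost a third of the items, and large groups almost all of them. The order $1/n$ is sharp for stabilizable $k$-uniform problems.
\item The limit $2/k$ persists for policies that match in batches of $o(n)$ arrivals. It is also approached by exchange pools with cycles of length at most $k$ (Corollaries~\ref{cor:batch} and~\ref{cor:pool}).
\end{itemize}
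\item \emph{The guarantee of the worst greedy policy} (Theorem~\ref{thm:main}). On $k$-uniform hypergraphs, every greedy policy achieves $2/(k+1)$. This is tight when hyperedges may repeat a class.
\item \emph{An empty greedy stability region} (Theorem~\ref{thm:gridlock}). The \emph{gridlock} is a ten-class hypergraph, with hyperedges of sizes two and five, that fits the original model of Rahme and Moyal~\cite{RM21}. Its incidence matrix is surjective, yet every greedy policy is unstable at every vector of rates.
\end{itemize}

Earlier work is discussed in Section~\ref{sec:related}. Section~\ref{sec:model} contains the definitions and the two theorems. The hard instances are built in Section~\ref{sec:examples}, and the guarantees are proved in Section~\ref{sec:guarantees}. We end with open questions in Section~\ref{sec:conclusion}.

\section{Related work}\label{sec:related}

\paragraph*{Greedy matching on graphs.}
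A connected graph admits a stable greedy policy at some rates if and only if it is not bipartite~\cite{MM16}, that is, if and only if its incidence matrix is surjective. The choice of the policy matters: Moyal and Perry~\cite{MP17} use fluid limits to exhibit unstable priority rules at stabilizable rates. The case $k=2$ of Theorem~\ref{thm:main} shows that such a rule can lose a third of the items in the limit, and no more.

\paragraph*{Greedy matching on hypergraphs.}
Rahme and Moyal~\cite{RM21} consider only greedy policies, and ask which hypergraphs can be stabilized at some rates. Those of their negative examples that are revisited in~\cite[\S4.3]{Mat26} defeat idling policies as well, which the gridlock does not. Stabilizability by general policies was characterized by Mathieu~\cite{Mat26}, using a policy derived from that of Nazari and Stolyar~\cite{NS19}, and independently by Nguyen and Bu\v{s}i\'c~\cite{NB26}. A geometric discussion of why greedy policies fall short appears in~\cite[\S4.2]{HM4}. With rewards, greedy policies can have unbounded regret in multi-way networks~\cite{KAG24}. To our knowledge, neither the worst-case fraction of items that they match nor an example like the gridlock was known.

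\paragraph*{Approximation guarantees.}
The usual argument for maximal matchings gives a factor $1/k$. The constants $2/(k+1)$ and $2/k$ occur in offline set packing, where Hurkens and Schrijver~\cite{HS89} obtain the first by small local improvements and approach the second by larger ones. Our weights resemble their count, which separates the sets that meet a solution once from those that meet it at least twice. Here, however, decisions are irrevocable and the benchmark is the fractional optimum. For exchange pools with independent random compatibilities, greedy matching is close to optimal in waiting time~\cite{AAGK17}. Our pools have structured compatibilities.

\paragraph*{Fluid limits and blocking.}
We use fluid limits in the standard way~\cite{RS92,Dai95}. The gridlock borrows the idea of mutual blocking from the network of Rybko and Stolyar~\cite{RS92}. From the analysis of the candy~\cite[\S4.1]{Mat26} we take two ideas: a hyperedge is starved when two of its classes are drained, and clairvoyant policies can be handled by dominating queues by walks that depend only on the arrivals.

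\section{Model and main results}\label{sec:model}

\subsection{Model and policies}

We use the model of~\cite{Mat26}. A hypergraph $G$ on $n$ classes is given by its incidence matrix $A$. The column $A_e\in\N^n\setminus\{0\}$ lists the items that hyperedge $e$ consumes, and $|e|=\|A_e\|_1$ is the \emph{size} of $e$. Hyperedges of size one and repeated classes are allowed. We call $G$ \emph{$k$-uniform} if all sizes equal $k$. As in~\cite{RM21}, it is \emph{simple} if the hyperedges are sets and none contains another.

The rates are $\lambda\in\R^n_{>0}$, with $\Lambda=\|\lambda\|_1$ and $\bar\lambda=\lambda/\Lambda$. For a vector $x$ and a set $S$ of classes, $x(S)=\sum_{i\in S}x_i$. One item arrives at each epoch $t\in\N$, and the classes are i.i.d.\ with law $\bar\lambda$. Let $N(t)$ and $M(t)$ count the arrivals of each class and the activations of each hyperedge before epoch $t$. The system is initially empty, so the queue vector is
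\[
X(t)=N(t)-A\,M(t)\ge0 .
\]

A hyperedge is \emph{activable} if the items present cover it. An arrival \emph{completes} $e$ if its class belongs to $e$ and $e$ is activable once it is added. A policy is \emph{greedy} if it activates a hyperedge whenever the arrival completes one. Unless stated otherwise, a policy may be \emph{clairvoyant}, that is, may use future arrivals.

Among the completed hyperedges, \ml{} activates one whose classes, that of the arrival excepted, have the largest total queue. \fcfm{} serves each class in order of arrival and activates a completed hyperedge that uses the oldest possible item. In both cases, ties are broken by any rule that does not anticipate the arrivals.

The following invariant is used without further mention.

\begin{lemma}[Greedy invariant]\label{lem:invariant}
Under a greedy policy, no hyperedge is activable from $X(t)$. At most one hyperedge is activated per epoch, and it uses the arriving item.
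\end{lemma}

\begin{proof}
The first claim holds at $t=0$. Suppose it holds at $t$, and let class $i$ arrive. A hyperedge $e$ can become activable only if $X_i(t)+1=A_{i,e}$. If there is none, the claim persists. Otherwise one of them is activated. It uses all the class-$i$ items and leaves a queue vector at most $X(t)$, from which nothing is activable.
\end{proof}

\subsection{Stability and throughput}

A policy is \emph{stable} if
\[
\lim_{K\to\infty}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\PP\bigl(\|X(t)\|_1\ge K\bigr)=0,
\]
and $(G,\lambda)$ is \emph{stabilizable} if some policy, greedy or not, is stable. Positive recurrence implies stability. We rely on the main theorem of~\cite[\S3.3]{Mat26}, by which the following are equivalent:
\begin{itemize}
\item[(S1)] $(G,\lambda)$ is stabilizable;
\item[(S2)] $A$ is surjective and $A\mu=\lambda$ for some $\mu$ with positive entries;
\item[(S3)] $A\mu=\lambda$ for some $\mu\ge0$ such that the columns $A_e$ with $\mu_e>0$ span $\R^n$.
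\end{itemize}

To measure how unstable a policy is, we use the fraction of the items that it has matched, and the corresponding static optimum:
\[
\theta(T)=\frac{\|A\,M(T)\|_1}{T}=1-\frac{\|X(T)\|_1}{T},
\qquad
\theta^*=\max\bigl\{\|A\mu\|_1:\ \mu\ge0,\ A\mu\le\bar\lambda\bigr\}.
\]
Write $\underline\theta$ and $\overline\theta$ for the lower and upper limits of $\theta(T)$. Since $AM(T)\le N(T)$, every policy has $\overline\theta\le\theta^*$ almost surely. For a stabilizable problem, $\theta^*=1$.

\subsection{The price of greediness}

\begin{theorem}\label{thm:main}
Let $k\ge2$. The following bounds hold almost surely.
\begin{enumerate}
\item[(i)] If all hyperedges have size at most $k$, then \ml{} and \fcfm{} satisfy $\underline\theta\ge\frac2k\,\theta^*$ for every $\lambda$. If moreover $k\ge3$, $G$ is $k$-uniform and $(G,\lambda)$ is stabilizable, they satisfy
\[
\underline\theta\ \ge\ \frac2k+\frac1{27k^2n}.
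\]
\item[(ii)] Let $k\ge3$ and $n=kL-k+2$ for an integer $L\ge4k^2$. There is a simple $k$-uniform hypergraph on $n$ classes, stabilizable at equal rates, on which every greedy policy satisfies, at these rates,
\[
\overline\theta\ \le\ \frac2k+\frac{5k^2}{n}.
\]
\item[(iii)] If $G$ is $k$-uniform, every greedy policy satisfies $\underline\theta\ge\frac2{k+1}\,\theta^*$ for every $\lambda$.
\item[(iv)] For every $\epsilon>0$, there is a stabilizable $k$-uniform problem, whose hyperedges repeat classes if $k\ge3$, on which a greedy priority rule satisfies $\overline\theta\le\frac2{k+1}+\epsilon$.
\end{enumerate}
\end{theorem}

Fix $k\ge3$ and consider the stabilizable $k$-uniform problems with at most $n$ classes. By (i) and (ii), the fraction matched by the best greedy policy on the worst such problem is $2/k+\Theta(1/n)$. Knowing the rates, or even the whole arrival sequence, can only affect the constant in the second term.

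\begin{theorem}\label{thm:gridlock}
There is a simple connected hypergraph $G$ with ten classes, twelve hyperedges of size two and two of size five, such that:
\begin{enumerate}
\item[(i)] $(G,\lambda)$ is stabilizable for all $\lambda$ in a nonempty open cone;
\item[(ii)] for every $\lambda\in\R^{10}_{>0}$, no greedy policy is stable.
\end{enumerate}
\end{theorem}

\emph{Proof structure.} Parts (ii) and (iv) of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:ballroom} and~\ref{sec:priority}, and parts (i) and (iii) in Section~\ref{sec:guarantees}. Theorem~\ref{thm:gridlock} is proved in Section~\ref{sec:gridlock}, independently of the rest. Several proofs use the \emph{martingale law of large numbers}: the sum of the first $T$ terms of a bounded adapted sequence differs from the sum of their conditional means by $o(T)$, almost surely.

\section{Examples and applications}\label{sec:examples}

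The first three subsections share one device. A set $S$ of $2L$ classes of equal rates is divided into $L$ \emph{couples}, and the two classes of a couple are called \emph{mates}. An arrival in $S$ is \emph{lucky} if it finds an item of its mate class waiting. When an activation uses an item from each class of a couple, the later of these two items was lucky. Such activations therefore never outnumber the lucky arrivals.

\subsection{Losing all but $2/k$: the ballrooms}\label{sec:ballroom}

In the candy, the two classes that starve the central hyperedge are drained by fast outer classes, which make up most of the traffic and are matched successfully. In a ballroom, the scarce classes drain one another, so no traffic is spent on blocking.

\paragraph*{The ballroom.}
Let $k\ge3$ and $L\ge4k^2$. The classes are the $L$ couples of $S$ and a set $U$ of $(k-2)(L-1)$ further classes, so that $n=kL-k+2$. All rates equal $1$. The hyperedges are of two kinds:
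\begin{itemize}
\item the \emph{crowd} hyperedges are all the $k$-subsets of $S$;
\item the \emph{couple} hyperedges are the unions of a couple and a $(k-2)$-subset of $U$.
\end{itemize}

\begin{proposition}[Ballrooms]\label{prop:ballroom}
The ballroom is stabilizable, and every greedy policy satisfies $\overline\theta\le2/k+5k^2/n$ almost surely.
\end{proposition}

\begin{proof}
\emph{Stabilizability.} Spread a total weight $L-1$ evenly over the couple hyperedges, and a total weight $2/k$ evenly over the crowd hyperedges. Each class of $U$ is consumed at rate $1$, and each class of $S$ at rate $(L-1)/L+1/L=1$. Next, let $y$ be orthogonal to all the columns of $A$. Comparing crowd hyperedges that differ in one class shows that $y$ is constant on $S$, hence zero there. As $|U|>k-2\ge1$, the same comparison for couple hyperedges shows that $y$ vanishes on $U$. So (S2) holds.

\emph{Blocks.} Fix a greedy policy. At most $k-1$ classes of $S$ are nonempty at any epoch. Consequently, a crowd activation removes an item from every nonempty class of $S$.

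Cut the sequence of arrivals in $S$ into blocks of $b=2k-1$ arrivals. Call a block \emph{scattered} if its arrivals belong to distinct couples. The blocks are i.i.d., and each is scattered with probability at least $1-b^2/(2L)\ge\frac12$.

A crowd hyperedge is activated during every scattered block. Indeed, at most $k-1$ couples have a waiting item when the block begins, so at least $k$ of its arrivals belong to other couples. Their mates are absent throughout the block. Without a crowd activation, they would all be waiting after its last arrival, in $k$ distinct classes of $S$, which is impossible.

\emph{Domination.} For $i\in S$, let $\alpha_i(j)$ be the number of class-$i$ arrivals in block $j$. Define $Y_i(0)=0$ and
\[
Y_i(j+1)=\bigl(Y_i(j)-\mathbf 1\{\text{block $j$ is scattered}\}\bigr)^++\alpha_i(j).
\]
A class that is nonempty at the start of a scattered block loses an item during the block: either it is emptied before the crowd activation, or it takes part in it. By induction, the class-$i$ queue is at most $Y_i(j)$ when block $j$ begins.

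The variable $Y_i(j)$ is a function of the earlier blocks. The number of decrements of $Y_i$ is at most the number of class-$i$ arrivals, whose mean per block is $b/(2L)$. By the martingale law of large numbers, the blocks with $Y_i(j)>0$ therefore have upper density at most $b/L$.

\emph{Lucky arrivals.} An arrival of the mate of $i$ in block $j$ can be lucky only if $Y_i(j)>0$, or if class $i$ has arrived earlier in the block. By the same law, the long-run number of lucky arrivals per block is at most
\[
2L\cdot\frac bL\cdot\frac b{2L}+\binom b2\frac1{2L}\ \le\ \frac{5b^2}{4L}.
\]
There are $2L/(nb)$ blocks per epoch in the long run, hence at most $5b/(2n)\le5k/n$ lucky arrivals per epoch. Items of $U$ leave only through couple hyperedges, $k-2$ at a time. Using $kL=n+k-2$, we get
\[
\overline\theta\ \le\ \frac{2L}n+\frac{5k(k-2)}n\ =\ \frac2k+\frac{(k-2)(5k+2/k)}n\ \le\ \frac2k+\frac{5k^2}n.\qedhere
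\]
\end{proof}

\subsection{Batching and exchange pools}

If one gives up the sharp second-order term, the argument needs only that few classes of $S$ are waiting.

\begin{lemma}[Few waiting classes]\label{lem:few}
Suppose that a policy never has more than $Z\ge1$ nonempty classes in $S$. Then, almost surely, the lucky arrivals have upper density at most $2\sqrt{Z/L}$ among the arrivals in $S$.
\end{lemma}

\begin{proof}
Use blocks of $b=\lceil\sqrt{LZ}\rceil$ arrivals in $S$. The first arrival of a couple in a block can be lucky only if its mate class was nonempty when the block began. This accounts for at most $Z$ lucky arrivals. The number of the others is at most the number of pairs of arrivals of the block that belong to the same couple. These counts are i.i.d.\ with mean $b(b-1)/(2L)$. The upper density is thus at most $Z/b+(b-1)/(2L)\le2\sqrt{Z/L}$.
\end{proof}

Say that a policy is \emph{$D$-batching} if, among any $D$ consecutive epochs, there is one at which no hyperedge is activable from $X(t)$. Greedy policies are $1$-batching. Activating a maximum collection of groups every $D$ arrivals is $D$-batching.

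\begin{corollary}[Batching]\label{cor:batch}
On the ballroom, every $D$-batching policy satisfies, almost surely,
\[
\overline\theta\le\frac{2L}n\Bigl(1+2k\sqrt{(k+D)/L}\Bigr).
\]
For fixed $k\ge3$ and $D=o(n)$, this bound tends to $2/k$.
\end{corollary}

\begin{proof}
At most $k+D$ classes of $S$ are nonempty at any epoch. Apply Lemma~\ref{lem:few}, and count the matched items as in the previous proposition.
\end{proof}

A \emph{$k$-way exchange pool} is a hypergraph whose hyperedges are the vertex sets of the directed cycles of length at most $k$ in a digraph on the classes.

\begin{corollary}[Exchange pools]\label{cor:pool}
For all $k\ge3$ and $\epsilon>0$, there are a $k$-way exchange pool and stabilizable rates at which every greedy policy satisfies $\overline\theta\le2/k+\epsilon$ almost surely.
\end{corollary}

\begin{proof}
Take $L$ couples $\{a_j,b_j\}$, classes $u_1,\dots,u_{k-2}$, and three \emph{universal} classes. Put arcs in both directions between any two $a_j$, between any two $b_j$, and between each universal class and every other class. For each $j$, add the arcs of the cycle
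\[
a_j\to b_j\to u_1\to\dots\to u_{k-2}\to a_j .
\]
These $L$ cycles are the only ones of length at most $k$ that contain some $u_i$ and no universal class. Let $\mu$ be $1$ on them, $1/n$ on each $2$-cycle through a universal class, and $0$ elsewhere. Set $\lambda=A\mu$. These $2$-cycles form a connected non-bipartite graph on all the classes, so (S3) holds.

The classes of $S$ have equal rates, $\lambda(S)\le2L+3$ and $\Lambda\ge kL$. Each universal class has rate less than $1$. A greedy policy keeps at most one $a_j$ and one $b_j$ nonempty. By Lemma~\ref{lem:few},
\[
\overline\theta\ \le\ \frac{(2L+3)\bigl(1+2k\sqrt{2/L}\bigr)+3k}{kL},
\]
where the term $3k$ covers the activations that use a universal class. Let $L\to\infty$.
\end{proof}

\subsection{A worst greedy policy}\label{sec:priority}

\begin{proposition}[A bad priority rule]\label{prop:priority}
Statement (iv) of Theorem~\ref{thm:main} holds.
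\end{proposition}

\begin{proof}
Add two classes $u$ and $v$ to the $L$ couples of $S$. The hyperedges consist of:
\begin{enumerate}
\item[(1)] one item of class $v$ and any multiset of $k-1$ items of $S$;
\item[(2)] one item of class $v$ and $k-1$ items of class $u$;
\item[(3)] one item from each class of a couple and $k-2$ items of class $u$.
\end{enumerate}
Fix $\eta\in(0,1)$. Let $\mu$ be $\eta/(k-1)$ on each of the $2L$ hyperedges of type (1) that use a single class of $S$, and $0$ on the other hyperedges of that type. Let it be $2L/(k-1)$ on the hyperedge of type (2), and $1-\eta$ on each hyperedge of type (3). For $\lambda=A\mu$, the classes of $S$ have rate $1$, and
\[
\lambda_v=\frac{2L(1+\eta)}{k-1},\qquad \frac\Lambda k=\lambda_v+L(1-\eta).
\]
If $y$ is orthogonal to the columns in the support of $\mu$, types (1) and (2) give $y_i=y_u=-y_v/(k-1)$ for all $i\in S$. Type (3) then gives $y=0$. So (S3) holds.

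Consider a greedy priority rule that ranks type (1) first. Let $R$ start at $0$, increase by one at each arrival in $S$, and become $(R-k+1)^+$ at each arrival of class $v$. Such an arrival removes $k-1$ items of $S$ whenever that many are waiting. By induction, at most $R+k-2$ items of $S$ are waiting at any epoch.

The walk $R$ has bounded steps and negative drift away from $0$, so its stationary law has a finite mean $C$. This law depends only on $k$ and on $\lambda_v/\lambda(S)$, so $C$ does not depend on $L$. Given the past, an arrival is lucky with probability at most $(R+k)/\Lambda$. By the ergodic theorem and the martingale law of large numbers, there are at most $(C+k)/\Lambda$ activations of type (3) per epoch in the long run. Every other activation uses an item of class $v$. Hence
\[
\overline\theta\le\frac{\lambda_v+C+k}{\lambda_v+L(1-\eta)} .
\]
As $L\to\infty$ and then $\eta\to0$, the right-hand side tends to $2/(k+1)$.
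\end{proof}

\subsection{Losing the whole region: the gridlock}\label{sec:gridlock}

If hyperedges may contain one another, an empty greedy region is easy to obtain. With the hyperedges $\{1\}$, $\{2\}$ and $\{1,2,3\}$, classes $1$ and $2$ never wait, and the third hyperedge is never activated. In a simple hypergraph no hyperedge is disabled in this way: if its classes arrive in turn into the empty system, every greedy policy activates it. The obstruction below is dynamic.

\paragraph*{The gridlock.}
Take disjoint sets of classes $P_1^+,P_2^+$ of size three and $P_1^-,P_2^-$ of size two. For $j=1,2$, join every class of $P_j^+$ to every class of $P_j^-$ by a hyperedge of size two. Add the two hyperedges
\[
f_1=P_1^+\cup P_2^-,\qquad f_2=P_2^+\cup P_1^- .
\]
This hypergraph is simple and connected. Under a greedy policy, a backlog in $P_1^+$ keeps $P_1^-$ empty and so disables $f_2$. Symmetrically, a backlog in $P_2^+$ disables $f_1$. We show that, at any stabilizable rates, one of these two backlogs can sustain itself forever.

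\begin{proof}[Proof of Theorem~\ref{thm:gridlock}]
\emph{Stabilizability.} A vector orthogonal to the hyperedges of size two equals some $y_j$ on $P_j^+$ and $-y_j$ on $P_j^-$. Orthogonality to $f_1$ and $f_2$ reads $3y_1=2y_2$ and $3y_2=2y_1$, which forces $y_1=y_2=0$. So $A$ is surjective, and (S2) gives (i).

\emph{Imbalances.} If $\lambda$ is not stabilizable, (ii) holds by definition. Otherwise, write $\bar\lambda=A\mu$ with $\mu$ positive. Let $\mu_j$ and $M_j(t)$ be the coordinates of $\mu$ and $M(t)$ for $f_j$. By symmetry, assume $\mu_1\ge\mu_2>0$. Set
\[
z_j(t)=X(t)(P_j^+)-X(t)(P_j^-),\qquad W_j(t)=N(t)(P_j^+)-N(t)(P_j^-).
\]
The hyperedges of size two do not affect $z_1$ or $z_2$, so
\begin{equation}\label{eq:z}
z_1=W_1-3M_1+2M_2,\qquad z_2=W_2+2M_1-3M_2 .
\end{equation}
The walks $W_1$ and $W_2$ have drifts $d_1=3\mu_1-2\mu_2$ and $d_2=3\mu_2-2\mu_1$. Define
\[
V(t)=W_1(t)+\tfrac32\min_{0\le u\le t}W_2(u).
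\]
Almost surely, $V(t)/t\to\gamma:=d_1+\frac32\min(d_2,0)$. We have $\gamma>0$, because $d_1>0$ and $2d_1+3d_2=5\mu_2>0$.

\emph{An event that depends only on the arrivals.} As $\inf_tV(t)$ is almost surely finite, there is an integer $K$ with $\PP(\inf_tV(t)\ge-K)>0$. Given that the first $K$ arrivals belong to $P_1^+$, we have $V(t)=t$ for $t\le K$, and $V(K+\cdot)-K$ has the law of $V$. Therefore the event $\mathcal E=\{V(t)\ge0\text{ for all }t\}$ has positive probability.

\emph{Blocking.} Fix a greedy policy. We claim that
\begin{equation}\label{eq:claim}
M_2(t)=0\quad\Longrightarrow\quad z_1(t)\ge V(t).
\end{equation}
This is clear from \eqref{eq:z} if $M_1(t)=0$. Otherwise, let $u-1$ be the last epoch before $t$ at which $f_1$ is activated. Since $f_1$ contains two classes of $P_2^-$, an item of $P_2^-$ was waiting at that epoch, so $P_2^+$ was empty. The arrival belongs to $f_1$, so $P_2^+$ is still empty at epoch $u$. Thus $0\ge z_2(u)=W_2(u)+2M_1(t)$, and \eqref{eq:claim} follows from \eqref{eq:z}.

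On $\mathcal E$, the hyperedge $f_2$ is never activated. Indeed, suppose $M_2(t)=0$. Then $z_1(t)\ge0$ by \eqref{eq:claim}. As $P_1^+$ and $P_1^-$ cannot both hold items, $P_1^-$ is empty. A single arrival cannot supply the two items of $P_1^-$ that $f_2$ needs, so $M_2(t+1)=0$.

Hence $\|X(t)\|_1\ge z_1(t)\ge V(t)=(\gamma+o(1))\,t$ almost surely on $\mathcal E$. For every $K'$, this gives $\liminf_t\PP(\|X(t)\|_1\ge K')\ge\PP(\mathcal E)>0$, and the policy is not stable.
\end{proof}

\section{Guarantees of greedy policies}\label{sec:guarantees}

At a given time, some queues are of the order of the time elapsed, and the other classes are matched as fast as they arrive. We weigh these other classes so that every hyperedge of size two or more has weight at least two. We then show that the hyperedges chosen by \ml{} and \fcfm{} weigh no more than their size.

\subsection{Fluid limits and weights}

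Fix a greedy policy on a hypergraph with sizes at most $k$. Let $J_i(T)$ count the epochs $t<T$ at which a class-$i$ item arrives and nothing is activated.

Consider a trajectory on which $N(T)/T\to\bar\lambda$, and a sequence $T_r\to\infty$ with $\theta(T_r)\to\underline\theta$. The counters $M$ and $J$ increase by at most one per epoch. After passing to a subsequence, the Arzel\`a--Ascoli theorem gives, uniformly for $s\in[0,1]$,
\[
\frac{M(\lfloor T_rs\rfloor)}{T_r}\to m(s),\qquad
\frac{J(\lfloor T_rs\rfloor)}{T_r}\to \jmath(s),\qquad
\frac{X(\lfloor T_rs\rfloor)}{T_r}\to x(s)=\bar\lambda s-A\,m(s)\ge0,
\]
where $m$ and $\jmath$ are Lipschitz and nondecreasing. Moreover,
\begin{equation}\label{eq:integral}
\underline\theta=\int_0^1\vartheta(s)\,ds,\qquad\text{where}\quad\vartheta(s)=\sum_e|e|\,m_e'(s).
\end{equation}
It suffices to bound $\vartheta(s)$ at each $s\in(0,1)$ where $m$ and $\jmath$ are differentiable. Fix such an $s$, and write $\nu=m'(s)$, $q=\jmath'(s)$ and $\vartheta=\vartheta(s)$.

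A property holds \emph{near $s$} if there is a neighborhood $I$ of $s$ such that, for all large $r$, it holds at every epoch $t$ with $t/T_r\in I$. A hyperedge with $\nu_e>0$ is activated at some such epoch, for every $I$ and all large $r$. It therefore has every property shared by the hyperedges activated near $s$.

Call class $i$ \emph{heavy} if $x_i(s)>0$, and \emph{light} otherwise. A light class $i$ is \emph{critical} if some hyperedge of size at least two consists of one item of class $i$ and otherwise of heavy items. The other light classes are \emph{ordinary}. Set
\[
w_i=\begin{cases}0&\text{if $i$ is heavy,}\\ 1&\text{if $i$ is ordinary,}\\ 2&\text{if $i$ is critical.}\end{cases}
\]
Let $h(e)$ and $c(e)$ be the numbers of heavy and of critical items in $e$, with multiplicity. The weight of $e$ is
\begin{equation}\label{eq:weight}
w(e):=\langle w,A_e\rangle=|e|-h(e)+c(e).
\end{equation}

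\begin{lemma}[Weights]\label{lem:weights}
\leavevmode
\begin{enumerate}
\item[(a)] Every hyperedge satisfies $w(e)\ge\min(2,|e|)$.
\item[(b)] Every light class has $x_i'(s)=0$, and $\sum_e\nu_e\,w(e)=\langle w,\bar\lambda\rangle$.
\item[(c)] Near $s$, the critical queues are empty, and an arrival that completes a hyperedge is light. In particular, $c(e)\le1$ for each activated hyperedge.
\item[(d)] Under \ml{} or \fcfm{}, near $s$, if the arrival completes some hyperedge with a heavy item, then the activated hyperedge has a heavy item. In particular, $c(e)\le h(e)$ for each activated hyperedge.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity of $x$ and uniform convergence, there is $\beta>0$ such that the heavy queues exceed $\beta T_r$ near $s$. For every $\epsilon>0$, the light queues are below $\epsilon T_r$ near $s$.

(a) A hyperedge with no light item would be activable near $s$, contradicting Lemma~\ref{lem:invariant}. If $e$ has a single light item and $|e|\ge2$, that item is critical and $w(e)=2$. If $e$ has two light items or more, then $w(e)\ge2$.

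(b) For a light class, $x_i$ has a minimum at $s$. So $x_i'(s)=0$, that is, $(A\nu)_i=\bar\lambda_i$. The vector $w$ vanishes on the other classes.

(c) A waiting critical item would make a hyperedge activable. An arrival of class $i$ completes $e$ only if $X_i(t)=A_{i,e}-1<k$, so it is light. Finally, only the arrival can be a critical item of the activated hyperedge.

(d) Under \ml{}, a completed hyperedge with a heavy item has a score of at least $\beta T_r$, and one without has a score of at most $k\epsilon T_r$. Take $\epsilon<\beta/k$.

Under \fcfm{}, the waiting items of class $i$ are the last $X_i(t)$ arrivals of that class. As $\max_{t\le T_r}|N_i(t)-\bar\lambda_it|=o(T_r)$, the oldest of them has age $X_i(t)/\bar\lambda_i+o(T_r)$, uniformly in $t\le T_r$. If $\epsilon<\beta\min_i\bar\lambda_i$, the oldest item of each heavy class is therefore older than all the light items.

For the last claim, $c(e)=1$ means that the arrival is critical. By definition, it then completes a hyperedge with a heavy item.
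\end{proof}

\subsection{The constants $2/k$ and $2/(k+1)$}

\begin{proposition}[First-order guarantees]\label{prop:first}
Let $k\ge2$, and consider any trajectory with $N(T)/T\to\bar\lambda$. If the sizes are at most $k$, then \ml{} and \fcfm{} satisfy $\underline\theta\ge2\theta^*/k$. If $G$ is $k$-uniform, every greedy policy satisfies $\underline\theta\ge2\theta^*/(k+1)$.
\end{proposition}

\begin{proof}
Let $\mu$ attain $\theta^*$. By Lemma~\ref{lem:weights}(a), $w(e)\ge2|e|/k$ for all $e$. With (b), this yields
\[
\sum_e\nu_e\,w(e)=\langle w,\bar\lambda\rangle\ \ge\ \sum_e\mu_e\,w(e)\ \ge\ \frac2k\,\theta^* .
\]
Under \ml{} or \fcfm{}, (d) and \eqref{eq:weight} give $w(e)\le|e|$ whenever $\nu_e>0$, so the left-hand side is at most $\vartheta$. Under any greedy policy on a $k$-uniform hypergraph, (c) gives $w(e)\le k+1$ whenever $\nu_e>0$, so it is at most $(k+1)\vartheta/k$. Conclude with \eqref{eq:integral}.
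\end{proof}

This argument uses only the long-run frequencies of the classes. The order of the arrivals may be chosen by an adversary.

\subsection{The second-order term}

Independence of the arrivals gives a little more, because two items that suit each other sometimes arrive in a row.

\begin{proposition}[Second-order guarantee]\label{prop:second}
Let $k\ge3$. On a stabilizable $k$-uniform problem, \ml{} and \fcfm{} satisfy $\underline\theta\ge2/k+1/(27k^2n)$ almost surely.
\end{proposition}

\begin{proof}
Let $J_{ij}(T)$ count the epochs counted by $J_i(T)$ that are followed by an arrival of class $j$. The policy does not anticipate the arrivals, so the martingale law of large numbers gives
\begin{equation}\label{eq:successive}
J_{ij}(T)=\bar\lambda_jJ_i(T)+o(T)
\end{equation}
almost surely. We work on a trajectory where this holds for all $i,j$.

Choose $\mu\ge0$ with $A\mu=\bar\lambda$, so that $\|\mu\|_1=1/k$. By Lemma~\ref{lem:weights} and \eqref{eq:weight}, the two quantities
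\[
\sigma=\sum_e\nu_e\bigl(h(e)-c(e)\bigr)=\vartheta-\langle w,\bar\lambda\rangle,
\qquad
\delta=\sum_e\mu_e\bigl(w(e)-2\bigr)=\langle w,\bar\lambda\rangle-\frac2k
\]
are sums of nonnegative terms. We must bound $g=\sigma+\delta=\vartheta-2/k$ from below. Let $O$ be the set of ordinary classes, and let $Q=q(O)$ be the rate at which ordinary items join the queues.

\emph{Many ordinary items wait.} By Lemma~\ref{lem:weights}(c), an activation of $e$ near $s$ removes exactly $k-1-h(e)$ waiting ordinary items. The fluid queues of $O$ have zero derivative at $s$. Using $c(e)\le1$, $k\ge3$ and $\vartheta\ge2/k$, we obtain
\begin{equation}\label{eq:Q}
Q=\sum_e\nu_e\bigl(k-1-h(e)\bigr)\ \ge\ \frac{k-2}k\,\vartheta-\sigma\ \ge\ \frac2{3k}-g .
\end{equation}

\emph{Ordinary classes have partners.} Call a hyperedge a \emph{duo} if it has exactly two light items and both are ordinary. Their classes, which may coincide, are then \emph{partners}. For $i\in O$, let $\Gamma_i$ be the set of partners of $i$, and let
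\[
\pi_i=\sum_{e\text{ duo}}\mu_eA_{i,e}\le\bar\lambda_i .
\]
A duo with light classes $i$ and $j$ has $A_{i,e}=A_{j,e}$. Grouping the terms by partner thus gives $\pi_i\le\bar\lambda(\Gamma_i)$.

A hyperedge that contains an ordinary item has a second light item. If it is not a duo, then $w(e)\ge3$, and its number of ordinary items is at most $w(e)\le3(w(e)-2)$. Therefore
\begin{equation}\label{eq:pi}
\sum_{i\in O}(\bar\lambda_i-\pi_i)\le3\delta .
\end{equation}

\emph{Partners arrive in a row.} Suppose that, near $s$, an ordinary item joins its queue and a partner arrives at the next epoch. This arrival completes a duo, which has a heavy item since $k\ge3$. By Lemma~\ref{lem:weights}(c) and (d), the activated hyperedge has $h(e)\ge1$ and $c(e)=0$. All other activations near $s$ have $h(e)\ge c(e)$. Count these events over a short interval starting at $s$, pass to the fluid limit with \eqref{eq:successive}, and differentiate. This gives the first inequality in
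\[
\sigma\ \ge\ \sum_{i\in O}q_i\,\bar\lambda(\Gamma_i)\ \ge\ \sum_{i\in O}q_i\pi_i\ \ge\ \sum_{i\in O}q_i^2-3\delta\ \ge\ \frac{Q^2}n-3\delta .
\]
The third one uses $q_i\le\bar\lambda_i\le1$ and \eqref{eq:pi}, and the last one is Cauchy--Schwarz. Hence $3g\ge Q^2/n$.

By \eqref{eq:Q}, either $g\ge1/(3k)$ or $Q\ge1/(3k)$. In both cases $g\ge1/(27k^2n)$, and \eqref{eq:integral} concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Parts (i) and (iii) follow from Propositions~\ref{prop:first} and~\ref{prop:second}. Part (ii) is Proposition~\ref{prop:ballroom}, since the hyperedges of a ballroom are distinct sets of size $k$. Part (iv) is Proposition~\ref{prop:priority}. \qed

\section{Conclusion and open questions}\label{sec:conclusion}

The candy shows that idling can be necessary on hypergraphs, and the two theorems above measure how much can depend on it. With groups of at most $k\ge2$ items, idling multiplies the throughput of the best greedy policy by at most $k/2$, and this factor is approached. The two greedy policies that are maximally stable on graphs, \ml{} and \fcfm{}, have the optimal guarantee for every $k$. As for stability, the rank condition that tells whether a hypergraph is stabilizable at some rates does not suffice for greedy policies, even on simple hypergraphs.

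The gridlock depends on the disparity between its hyperedges of sizes two and five. We do not know whether a uniform hypergraph, or a simple one with sizes at most four, can have a surjective incidence matrix and an empty greedy stability region. A characterization of the hypergraphs that are stabilizable in the sense of~\cite{RM21} also remains open. Finally, our bounds place the coefficient of $1/n$ in Theorem~\ref{thm:main} between the orders $k^{-2}$ and $k^2$, and we have not determined its dependence on $k$.

\begin{thebibliography}{99}

\bibitem{AAGK17}
R.~Anderson, I.~Ashlagi, D.~Gamarnik, and Y.~Kanoria.
Efficient dynamic barter exchange.
\emph{Operations Research}, 65(6), 2017.

\bibitem{Dai95}
J.~G. Dai.
On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models.
\emph{Annals of Applied Probability}, 5(1), 1995.

\bibitem{HS89}
C.~A.~J. Hurkens and A.~Schrijver.
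On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems.
\emph{SIAM Journal on Discrete Mathematics}, 2(1), 1989.

\bibitem{KAG24}
S.~Kerimov, I.~Ashlagi, and I.~Gurvich.
Dynamic matching: characterizing and achieving constant regret.
\emph{Management Science}, 70(5), 2024.

\bibitem{MM16}
J.~Mairesse and P.~Moyal.
Stability of the stochastic matching model.
\emph{Journal of Applied Probability}, 53(4), 2016.

\bibitem{Mat26}
F.~Mathieu.
Online stochastic matchings: stability on hypergraphs.
arXiv:2607.18935, 2026.

\bibitem{MBM21}
P.~Moyal, A.~Bu\v{s}i\'c, and J.~Mairesse.
A product form for the general stochastic matching model.
\emph{Journal of Applied Probability}, 58(2), 2021.

\bibitem{MP17}
P.~Moyal and O.~Perry.
On the instability of matching queues.
\emph{Annals of Applied Probability}, 27(6), 2017.

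\bibitem{NS19}
M.~Nazari and A.~L. Stolyar.
Reward maximization in general dynamic matching systems.
\emph{Queueing Systems}, 91, 2019.

\bibitem{NB26}
D.~D. Nguyen and A.~Bu\v{s}i\'c.
Stability in stochastic hypergraph matching I: necessary and sufficient criteria.
arXiv:2607.23778, 2026.

\bibitem{RM21}
Y.~Rahme and P.~Moyal.
A stochastic matching model on hypergraphs.
\emph{Advances in Applied Probability}, 53(4), 2021. arXiv:1907.12711.

\bibitem{RS92}
A.~N. Rybko and A.~L. Stolyar.
On the ergodicity of stochastic processes describing open queueing networks.
\emph{Problemy Peredachi Informatsii}, 28, 1992.

\bibitem{HM4}
Stability in stochastic hypergraph matching IV: \texttt{NCOND} and general-weight case revisited.
Preprint, arXiv:2612.25965, 2026.

\end{thebibliography}

\end{document}
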